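# A Classification of Anonymous Local Coupling Rules for the Discrete-time Blended Dynamics Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time blended dynamics theorem accepts any coupling matrix with positive edge weights, positive self-weights and spectral radius one. In a plug-and-play network, the agents must meet this global condition from local information, whatever the graph. We determine all ways of doing so for anonymous agents that compute their weights in a fixed number of rounds. The spectral radius is one on every strongly connected directed graph if and only if, after a locally computed rescaling of the states, the matrix is row-stochastic on all of them or column-stochastic on all of them. The same holds for connected undirected graphs. With unique identifiers the exact statement fails. Even then, on undirected graphs of bounded degree with weights bounded away from zero, one of the two Perron vectors has all its entries within a constant factor, independently of the network size. As an application, every anonymous rule with spectral radius one on all strongly connected directed graphs needs exponentially many coupling steps on some of them.

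## 1 Introduction

A distributed algorithm is most useful when each agent can set it up from nearby information, and when it keeps working as agents join and leave. The blended dynamics approach (Lee & Shim, 2020) is a systematic way to design such algorithms. In its discrete-time version, due to Kim, Lee, Lee and Shim (2022), the agents $i\in\{1,\dots,N\}$ alternate one node update with $K-1$ coupling steps:

$$x_i[t+1]=\sum_{j=1}^N (W^{K-1})_{ij}\,f_j(t,x_j[t]). \tag{1}$$

With $\mathcal N_i$ the set of in-neighbors of $i$, the weight matrix $W=[w_{ij}]$ satisfies

$$w_{ij}>0\ \text{ if } j\in\mathcal N_i\cup\{i\},\qquad w_{ij}=0\ \text{ otherwise}. \tag{2}$$

Suppose that the graph is strongly connected and the spectral radius $\rho(W)$ is one. Let $p$ and $q$ be positive right and left eigenvectors with $q^\top p=1$. The blended dynamics is

$$s[t+1]=\sum_{i=1}^N q_i f_i(t,p_i s[t]). \tag{3}$$

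If (3) is contractive and the $f_i$ satisfy regularity conditions, then $x_i[t]$ eventually stays arbitrarily close to $p_is[t]$ for large $K$.

The condition $\rho(W)=1$ is essential, since otherwise $W^{K-1}$ vanishes or diverges as $K$ grows. It is also global: changing any single weight destroys it. Kim et al. meet it with three couplings, which are doubly-, column- and row-stochastic. In each of them one of $p,q$ is known in advance. The theorem itself allows both vectors to depend on the whole graph. This raises a question.

*Is there any other way for agents with local information to guarantee $\rho(W)=1$ on every network?*

For anonymous agents and a fixed number of communication rounds, the answer is no, apart from a local change of units. Theorem 1 proves this separately for directed and for undirected networks, with no continuity or computability assumption on the rule. Unique identifiers do permit new couplings, and we construct one. Theorem 2 limits what they can achieve: on undirected networks of bounded degree, with weights bounded below, one of $p,q$ is constant up to a bounded factor.

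Earlier work on the choice of weights mostly starts from a prescribed eigenvector. Heo, Shim and Lee (2026) keep the condition $\rho(W)=1$ in a single-step version of (1), and characterize the parameters that produce a given $p$ on a given graph. Gharesifard and Cortés (2012) obtain doubly-stochastic weights by iterating over the whole network. Hendrickx and Tsitsiklis (2015) prove that anonymous agents with only broadcast communication cannot compute averages. Here nothing is prescribed except the spectral radius.

The closest results that we know are in matrix theory. Protasov and Voynov (2017, Theorem 5) characterize positively irreducible nonnegative semigroups of constant spectral radius by a common invariant affine subspace. Row- and column-stochastic matrices are their two extreme cases, and all intermediate dimensions occur. By Engel and Sergeev (2022, Theorems 3.1 and 3.2), a positive matrix whose spectral radius survives all rearrangements within rows has equal row sums or constant rows. Neither result concerns locality or varying graphs.

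Our proofs use the views and covers of Angluin (1980) and Yamashita and Kameda (1996), and the classical degree-preserving switch of two edges. In the undirected case we obtain a potential from information on cycles, in the spirit of Livšic (1972).

### 1.1 Notation and useful facts

The vectors $\mathbf e_i$ are the coordinate vectors, and $\mathbf 1$ is the all-ones vector. For an index set $A$, $M_A$ is the principal submatrix of $M$ and $p_A$ the subvector of $p$. For a positive vector, $\operatorname{osc}(p):=\max_ip_i/\min_ip_i$.

**Lemma 1** (Perron–Frobenius; Horn & Johnson, 2013, Chapter 8). *Let $M$ be a nonnegative square matrix. Then $\rho(M)$ is nondecreasing in the entries of $M$, and $M\xi\ge\lambda\xi$ with $\xi\ge0$, $\xi\neq0$ implies $\rho(M)\ge\lambda$. If $M$ is irreducible, then:*

1. *$\rho(M)$ is a simple eigenvalue with positive right and left eigenvectors, called the Perron vectors, and no other eigenvalue has a positive eigenvector;*
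2. *every proper principal submatrix has smaller spectral radius.*

Perron vectors are scaled freely, except when they are used in (3).

Graphs have no loops or multiple edges. The edge $(a,b)$ goes from its tail $a$ to its head $b$ and carries the weight $w_{ba}$. Each node $i$ has a *label* $\ell_i$ from an arbitrary nonempty set. Labels represent private parameters and may repeat. Fix $\Delta\in\{3,4,\dots,\infty\}$. A *network* is a finite labeled graph with at least two nodes in one of the following classes:

- $\mathsf D$: strongly connected directed graphs with in- and out-degrees at most $\Delta$;
- $\mathsf U$: connected undirected graphs with degrees at most $\Delta$.

A *bridge* of an undirected network is an edge whose removal leaves two components, called its *sides*.

With $\mathcal N_i^{\rm out}$ the set of out-neighbors, the *view* of node $i$ of depth $k$ is defined by

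$$v_i^0=\ell_i,\qquad v_i^{k+1}=\Big(v_i^k,\ \{\!\{v_j^k:j\in\mathcal N_i\}\!\},\ \{\!\{v_j^k:j\in\mathcal N_i^{\rm out}\}\!\}\Big),$$

where double braces denote multisets. It records what an agent learns in $k$ rounds when everyone reports all they know to their in- and out-neighbors, without identifiers.

The *universal cover* $\tilde{\mathcal G}$ of $\mathcal G\in\mathsf U$ is the possibly infinite tree of non-backtracking walks from a fixed node. Each walk receives the label of its endpoint.

**Lemma 2** (Angluin, 1980; see also Krebs & Verbitsky, 2015). *The endpoint map $\tilde{\mathcal G}\to\mathcal G$ preserves views. Two nodes of locally finite labeled trees have the same view of depth $k$ if and only if their balls of radius $k$ are isomorphic as rooted labeled trees.*

## 2 Classification Theorem for Local Coupling Rules

A *rule* on $\mathsf D$ or $\mathsf U$ assigns to every network of the class a matrix $W$ satisfying (2).

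**Assumption 1** (anonymous rule). There are $r\ge1$ and functions $\omega,\omega_0$, the same for all networks, such that $w_{ij}=\omega(v_i^r,v_j^r)$ for $j\in\mathcal N_i$ and $w_{ii}=\omega_0(v_i^r)$.

The Metropolis–Hastings, PageRank and average couplings of Kim et al. all satisfy Assumption 1 with $r\le2$. They also have the following property.

**Assumption 2** (plug-and-play). $\rho(W)=1$ on every network of the class.

**Theorem 1.** *Consider a rule on $\mathsf D$ or on $\mathsf U$ that satisfies Assumption 1. Put $R=r+1$ for $\mathsf D$ and $R=2r+1$ for $\mathsf U$. Then Assumption 2 holds if and only if there is a positive function $\varphi$ on views of depth $R$ such that, with $\phi_i:=\varphi(v_i^R)$, at least one of the following holds:*

- **(R)** *$W\phi=\phi$ on every network of the class;*
- **(C)** *$\phi^\top W=\phi^\top$ on every network of the class.*

Theorem 1 identifies every blended dynamics that such a rule can produce. Let $\pi_i:=p_iq_i$.

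In case (R), agent $i$ can use the state $z_i=x_i/\phi_i$ and the node dynamics $\hat f_i(t,z)=f_i(t,\phi_iz)/\phi_i$. The coupling becomes row-stochastic, and (3) becomes

$$s[t+1]=\sum_i\pi_i\hat f_i(t,s[t]).$$

In case (C), it can use $z_i=\phi_ix_i$ and $\hat f_i(t,z)=\phi_if_i(t,z/\phi_i)$. The coupling becomes column-stochastic, and (3) becomes

$$s[t+1]=\sum_i\hat f_i(t,\pi_is[t]).$$

These are the forms that Kim et al. obtain from the average and PageRank couplings. Thus global information can enter the weights $q_i$ or the scalings $p_i$, but not both, apart from their common normalization.

**Remark 1.** On one fixed network, $W$ can always be made stochastic by rescaling with a Perron vector. The content of Theorem 1 is that $R$ rounds suffice to compute the rescaling, however large the network is. Moreover, one function $\varphi$ and one alternative serve all networks.

**Remark 2.** The case $\mathsf U$ is not a consequence of the case $\mathsf D$, since a rule on $\mathsf U$ is tested on fewer graphs. Its weights are not assumed symmetric.

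The proofs are in the Appendix. The source of the two alternatives is the following elementary fact.

**Lemma 3.** *Let $M$ and $M'$ be irreducible nonnegative matrices of spectral radius one, with $M'-M=gh^\top$. If $p,q$ are the Perron vectors of $M$, then $h^\top p=0$ or $q^\top g=0$.*

*Proof.* Let $p'$ be the right Perron vector of $M'$. Then $0=q^\top(M'-M)p'=(q^\top g)(h^\top p')$. If $q^\top g\ne0$, then $h^\top p'=0$. Hence $Mp'=p'$, and $p$ is a multiple of $p'$. ∎

Call $(v_a^r,v_b^r)$ the *type* of the edge $(a,b)$. A *switch* replaces two edges $(a,b),(a',b')$ of the same type by $(a,b'),(a',b)$. In an undirected graph the reverse edges are replaced as well. No agent notices a switch within $r$ rounds. In the directed case the weight matrix therefore changes by

$$-w_{ba}(\mathbf e_b-\mathbf e_{b'})(\mathbf e_a-\mathbf e_{a'})^\top . \tag{4}$$

If the new graph is a network, Lemma 3 gives $p_a=p_{a'}$ or $q_b=q_{b'}$. The remaining work is to preserve connectivity and to compare edges of different types in different networks. An undirected switch has rank two, so there we apply Lemma 3 to the closing of a cycle instead.

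We next give the agents identifiers and full knowledge of their neighborhoods, as in the model of Linial (1992).

**Assumption 3** (rule with identifiers). The class is $\mathsf U$ with $3\le\Delta<\infty$, and in place of labels the nodes carry distinct identifiers from $\mathbb N$. There are $r\ge1$ and $\delta>0$ such that:

- row $i$ of $W$ is determined by the subgraph, rooted at $i$ and including identifiers, induced by the nodes within distance $r$ of $i$;
- all positive weights are at least $\delta$.

**Theorem 2.** *Under Assumption 3, suppose that $\rho(W)=1$ for every network and every assignment of identifiers. Then, on every network,*

$$\min\{\operatorname{osc}(p),\operatorname{osc}(q)\}\le\delta^{-36(r+2)}. \tag{5}$$

*Moreover, $\operatorname{osc}(p)$ is bounded over all networks, or $\operatorname{osc}(q)$ is bounded over all networks.*

From $W^kp=p$ and $q^\top W^k=q^\top$ we get $\|W^k\|_\infty\le\operatorname{osc}(p)$ and $\|W^k\|_1\le\operatorname{osc}(q)$. So marginal stability on each network forces, in one of these two norms, a bound on the coupling transients that is independent of both $k$ and $N$.

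**Remark 3.** The lower bound $\delta$ is needed. Conjugating a symmetric stochastic rule by the diagonal matrix of identifiers makes both oscillations unbounded.

## 3 Consequences for Network Synthesis with Examples

### 3.1 Prescribing Both Perron Vectors on Undirected Networks

A designer who wants to specify (3) completely needs both Perron vectors to be local. This forces the detailed balance on which the Metropolis–Hastings construction is based.

**Corollary 1.** *Suppose that an anonymous rule on $\mathsf U$ has $W\phi=\phi$ and $\chi^\top W=\chi^\top$ on all networks, where $\phi_i$ and $\chi_i$ are positive functions of views of a fixed depth. Then*

$$w_{ij}=\frac{c_{ij}}{\chi_i\phi_j}\quad(j\in\mathcal N_i),\qquad w_{ii}=1-\sum_{j\in\mathcal N_i}\frac{c_{ij}}{\chi_i\phi_i},\qquad\text{with } c_{ij}=c_{ji}.$$

*In particular, an anonymous rule that is doubly-stochastic on all of $\mathsf U$ is symmetric.*

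*Proof.* The numbers $c_{ij}:=\chi_iw_{ij}\phi_j$ and $c_{ji}$ depend only on views of $i$ and $j$ of a fixed depth. By Lemma 2 these views also occur on an edge of a finite tree, namely a large ball of the universal cover. That edge is a bridge, so $c_{ij}=c_{ji}$ by Lemma A.2 in the Appendix. The formula for $w_{ii}$ restates $W\phi=\phi$. ∎

### 3.2 The Number of Coupling Steps on Directed Networks

Simple random walks on directed graphs can be exponentially unbalanced (see, e.g., Chung, 2005). One might hope to avoid the resulting slowness with non-stochastic weights. Theorem 1 rules this out. We use the gains $0.1$ and $1.5$ from an example of Kim et al.

**Corollary 2.** *For every rule on $\mathsf D$ satisfying Assumptions 1 and 2, there is $\beta>1$ with the following property. For every $N=4m$ with $m\ge2$, there are a network with $N$ nodes and in- and out-degrees at most two, and scalar node dynamics $f_i(x)\in\{0.1x,\,1.5x\}$, such that:*

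- *the blended dynamics is $s[t+1]=0.8\,s[t]$;*
- *system (1) has unbounded solutions whenever $K\le\beta^N/3$.*

*Proof.* Put $S_{ij}=w_{ij}\phi_j/\phi_i$ in case (R), and $S_{ij}=w_{ji}\phi_j/\phi_i$ in case (C). Then $S$ is the transition matrix of a Markov chain. It moves against the edges in case (R) and along them in case (C).

Orient the network so that the chain has the following moves, besides staying in place. On $U=\{a_1,\dots,a_m,b_1,\dots,b_m\}$ they are

$$a_k\to a_{k+1},\qquad a_k\to b_k,\qquad b_{k+1}\to b_k,\qquad b_1\to a_1 .$$

Take a second copy $U'$ and add $a_m\to a_m'$ and $a_m'\to a_m$. Give all nodes one fixed label. Only finitely many views of depth $R$ occur as $m$ varies, so the positive entries of $S$ are at least some $\sigma\in(0,1)$ independent of $m$.

Assign the gain $1.5$ to $U$ and $0.1$ to $U'$, and let $D$ be the diagonal matrix of gains. Exchanging the two halves preserves $W$. Hence $\sum_{i\in U}p_iq_i=1/2$, and the blended gain is $0.8$.

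Let $\xi_i$ be the probability that the chain started at $i\in U$ visits $a_1$ before leaving $U$, so that $\xi_{a_1}=1$. Then $(S_U\xi)_i=\xi_i$ for $i\ne a_1$. To leave $U$ from $a_1$ without returning, the chain must pass through all the $a_k$ and never move to a $b_k$. This has probability at most $\varepsilon:=(1-\sigma)^m$. Thus $S_U\xi\ge(1-\varepsilon)\xi$, and Lemma 1 gives

$$\rho(W^{K-1}D)=\rho(S^{K-1}D)\ge1.5\,\rho(S_U)^{K-1}\ge1.5\,\big(1-(K-1)\varepsilon\big).$$

This exceeds one if $K\le1/(3\varepsilon)$. Take $\beta=(1-\sigma)^{-1/4}$. ∎

### 3.3 A Non-stochastic Coupling with Identifiers

The bounded factor in Theorem 2 cannot be replaced by the exact conclusion of Theorem 1.

**Proposition 1.** *For $8\le\Delta<\infty$, there is a rule satisfying the hypotheses of Theorem 2 for which neither $p$ nor $q$ is, up to normalization, a function of neighborhoods of any fixed radius.*

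*Proof.* Call two nodes equivalent if they have the same set $\mathcal N_i\cup\{i\}$. A *triple* is an equivalence class with exactly three nodes. Each triple is a triangle. Two triples are either completely joined, written $T\sim T'$, or not joined at all. For $T=\{i,j,k\}$, listed by increasing identifier, put

$$g_T=\mathbf e_i-\mathbf e_j,\qquad h_T=\mathbf e_i+\mathbf e_j-2\mathbf e_k,\qquad \mathbf 1_T=\mathbf e_i+\mathbf e_j+\mathbf e_k .$$

With the graph Laplacian $\mathcal L$ and $\varepsilon=1/(20\Delta^2)$, define

$$W=I-\frac{\mathcal L}{2\Delta}+\varepsilon\sum_T\big(g_T\mathbf 1_T^\top+\mathbf 1_Th_T^\top\big)+\varepsilon\sum_{T}\sum_{T'\sim T}\big(g_Tg_{T'}^\top+h_Th_{T'}^\top\big).$$

The sums affect only edges and diagonal entries, each by at most $5\varepsilon$. So Assumption 3 holds with $r=3$ and $\delta=1/(4\Delta)$.

Both $g_T$ and $h_T$ are eigenvectors of $\mathcal L/(2\Delta)$ with eigenvalue $\kappa_T=(d_T+1)/(2\Delta)$, where $d_T\ge2$ is the common degree in $T$. Let $V_g$ and $V_h$ be the spans of the $g_T$ and the $h_T$, and let $V_0=(V_g\oplus V_h)^\perp$. Then $W$ is block triangular on $V_g\oplus V_0\oplus V_h$.

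The middle block is a restriction of $I-\mathcal L/(2\Delta)$, and $\mathbf 1\in V_0$, so it has spectral radius one. In the bases $g_T$ and $h_T$, the other two blocks are nonnegative with row sums at most $1-3/(2\Delta)+2\varepsilon\Delta<1$. Hence $\rho(W)=1$.

Substitution gives $p=\mathbf 1+\sum_Tc_Tg_T$, where

$$\kappa_Tc_T-2\varepsilon\sum_{T'\sim T}c_{T'}=3\varepsilon. \tag{6}$$

On a ring of $m\ge4$ triples, $\kappa_T=\kappa:=9/(2\Delta)$ and $c_T=c^*:=3\varepsilon/(\kappa-4\varepsilon)$. Open the ring into a chain, keeping the identifiers. The two end triples now have $\kappa_T=6/(2\Delta)$.

On the chain, the differences $c_T-c^*$ solve (6) with right-hand side zero in the interior and $(3/(2\Delta)-2\varepsilon)c^*>0$ at the ends. The matrix of this system is the identity minus an irreducible nonnegative matrix of spectral radius below one, so its inverse is positive. Thus $c_T>c^*$ everywhere.

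The ratios of $p$ within the middle triple therefore distinguish the chain from the ring. Neighborhoods of a fixed radius do not, once $m$ is large. The same argument applies to $q=\mathbf 1+\sum_Tc'_Th_T$, with $6\varepsilon$ in place of $2\varepsilon$ in (6). ∎

## 4 Conclusion

For anonymous rules of fixed depth, unit spectral radius on all networks is equivalent to row- or column-stochasticity after a local rescaling. This identifies all blended dynamics available from such rules. It also shows that on directed networks none of them avoids an exponential number of coupling steps in the worst case. Identifiers permit other couplings, but under Assumption 3 one Perron vector remains constant up to a bounded factor. We have not settled the corresponding question for directed networks with identifiers.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *A switch preserves all degrees and all views of depth at most $r$, whether or not the graphs involved are connected.*

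*Proof.* Degrees and labels are unchanged. Suppose the views of depth $k<r$ are unchanged. A switch only replaces neighbors by nodes that had the same view of depth $r$, and hence of depth $k$. So the multisets defining the views of depth $k+1$ are unchanged. ∎

**Lemma A.2.** *Let $W$ satisfy (2) on an undirected network, with $\rho(W)=1$, and let $\{a,b\}$ be a bridge. Then the rows of $W$ indexed by either one of its sides determine $p_b/p_a$, and*

$$q_aw_{ab}p_b=q_bw_{ba}p_a. \tag{7}$$

*Proof.* Let $A$ be the side containing $a$. Then

$$(I-W_A)p_A=w_{ab}p_b\,\mathbf e_a,\qquad q_A^\top(I-W_A)=q_bw_{ba}\,\mathbf e_a^\top .$$

By Lemma 1, $I-W_A$ is invertible, so $p_a/p_b=w_{ab}[(I-W_A)^{-1}]_{aa}$. The other side is treated in the same way. Evaluating $q_A^\top(I-W_A)p_A$ from both equations gives (7). ∎

**Lemma A.3.** *Let $\gamma\ge0$. Suppose that any two points of a set in $\mathbb R^2$ differ by at most $\gamma$ in at least one coordinate. Then, in one fixed coordinate, any two of them differ by at most $3\gamma$.*

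*Proof.* We may assume that two points differ by more than $2\gamma$ in the first coordinate. Their second coordinates are then within $\gamma$. Every point differs from one of the two by more than $\gamma$ in the first coordinate, and so is within $\gamma$ of it in the second. ∎

## Appendix B. Proof of Theorem 1 for Directed Networks

For both classes, (R) or (C) implies Assumption 2 by Lemma 1. We prove the converse.

**Step 1: grafting.** Take $m\geq2$ disjoint networks with one marked edge $(a_l,b_l)$ in each. Replace these edges by $(a_l,b_{l+1})$, with indices modulo $m$. In the $l$-th network without its marked edge, $b_l$ still reaches every node, and every node still reaches $a_l$. So the resulting *ring* belongs to $\mathsf D$.

When $m=2$ and the marked edges have the same type, this operation is a switch, and we call it a *graft*. By Lemma A.1, both new edges carry the weight of the marked edges, and all other weights are unchanged. The right Perron vector of the graft is therefore the concatenation of the old ones, scaled to agree at the tails $a_1,a_2$. The left Perron vector is the concatenation scaled to agree at the heads $b_1,b_2$.

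**Step 2: adapters.** Let $\mathcal C$ be the complete directed graph on four nodes with one fixed label. All its edges have the same type $\tau_0$, and its Perron vectors are constant. It stays strongly connected when any two edges are removed.

Let $\tau$ be the type of an edge of a network $\mathcal G$. Form a ring of $2r+2$ copies of $\mathcal G$, marked at this edge, followed by $2r+2$ identically marked copies of $\mathcal C$. By induction on $k$, the nodes in the $l$-th copy of $\mathcal G$ keep their views of depth $k$ when $k<l\le2r+2-k$. Hence the edge from copy $r+1$ to copy $r+2$ has type $\tau$. Likewise, the copies of $\mathcal C$ supply an edge of type $\tau_0$.

For each type $\tau$, we can thus fix a network $\mathcal H_\tau$ with an edge $(a,b)$ of type $\tau$ and a different edge $(a_0,b_0)$ of type $\tau_0$. Using its Perron vectors, put

$$\alpha_\tau=p_a/p_{a_0},\qquad \beta_\tau=q_b/q_{b_0}.$$

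For an edge $e=(j,i)$ of type $\tau$ in any network, define

$$P(e)=p_j/\alpha_\tau,\qquad Q(e)=q_i/\beta_\tau .$$

**Step 3: $P$ or $Q$ is constant on each network.** Let $e\ne e'$ be edges of one network, with $e$ of type $\tau$. Graft $\mathcal H_\tau$ at $e$, and then graft $\mathcal C$ at the edge $(a_0,b_0)$ of $\mathcal H_\tau$. Keep the scale of $p$ and $q$ on the original nodes. By Step 1, $p=P(e)$ and $q=Q(e)$ on all four nodes of this copy of $\mathcal C$. Do the same at $e'$.

Now switch a remaining edge of the first copy of $\mathcal C$ with a remaining edge of the second. The two copies were not adjacent, so no multiple edge appears. Each has lost only two edges, so the result is strongly connected. By (4) and Lemma 3,

$$P(e)=P(e')\quad\text{or}\quad Q(e)=Q(e').$$

Lemma A.3 with $\gamma=0$ proves the claim.

**Step 4: one alternative serves all networks.** Suppose that $P$ is nonconstant on $\mathcal G$ and $Q$ is nonconstant on $\mathcal G'$. Graft an adapter onto each. Then graft the two results along the adapters' edges of type $\tau_0$.

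A graft preserves the types of the incoming and outgoing edges of every node, and only rescales $p$ and $q$ on each part. So both $P$ and $Q$ are nonconstant on the resulting network, contradicting Step 3.

Suppose that $P$ is constant on every network. After scaling, $p_j=\alpha_\tau$ for every type $\tau$ of an edge leaving $j$. These types are determined by $v_j^{r+1}$. Defining $\varphi(v_j^{r+1})$ as the minimum of the corresponding $\alpha_\tau$ gives (R). If $Q$ is constant on every network, incoming edges and the $\beta_\tau$ give (C). ∎

## Appendix C. Proof of Theorem 1 for Undirected Networks

Write $v_i=v_i^r$. Trees are finite networks unless they are universal covers.

**Step 1: ratios on trees.** Take edges $(a,b)$ and $(a',b')$ of the same type in two disjoint trees. Switch them, and keep the component containing $a$ and $b'$. It is a tree. On one side of the new edge its rows come from the first tree, and on the other side they come from the second. By Lemma A.2, $p_b/p_a=p_{b'}/p_{a'}$.

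Hence there is a function $\theta$ such that, on every edge of every tree,

$$\frac{p_b}{p_a}=\theta(v_a,v_b),\qquad \frac{q_b}{q_a}=\theta(v_a,v_b)\frac{w_{ab}}{w_{ba}} . \tag{8}$$

The second formula comes from (7). Clearly $\theta(v_a,v_b)\theta(v_b,v_a)=1$.

For a node $i$ of any network, take the ball of radius $r+1$ around a lift of $i$ in the universal cover. In this tree, the root and its neighbors keep their views of depth $r$. So $\theta$ is defined on all types, and the equation $Wp=p$ at the root gives

$$w_{ii}+\sum_{j\in\mathcal N_i}w_{ij}\,\theta(v_i,v_j)=1\quad\text{on every network}. \tag{9}$$

**Step 2: the two alternatives.** Fix a label $\ell_0$. Call an edge *plain* if it has the type of an edge of a cycle labeled entirely by $\ell_0$. A plain edge has the same weight $w_0$ in both directions. In a tree, (8) shows that each of $p,q$ takes a single value on its two ends.

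Take two distinct plain edges of a tree. Their removal leaves a middle component $A$, which contains one end $a$ of the first edge and one end $b$ of the second. We claim that

$$p_a=p_b\quad\text{or}\quad q_a=q_b. \tag{10}$$

This is clear if $a=b$. It is also clear if $a$ and $b$ are adjacent, because $\{a,b\}$ is then plain.

Otherwise, switch the two edges so that $a$ is joined to $b$. This turns $A$ into a network, with weight matrix

$$M-w_0(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top,\qquad M:=W_A+w_0(\mathbf e_a\mathbf e_a^\top+\mathbf e_b\mathbf e_b^\top).$$

The matrix $M$ is irreducible and satisfies $Mp_A=p_A$ and $q_A^\top M=q_A^\top$. So Lemma 3 gives (10). By Lemma A.3, in each tree $p$ or $q$ is constant over the plain edges.

Suppose that $p$ differs on plain edges $e_1,e_2$ of one tree, and $q$ differs on plain edges $e_3,e_4$ of another. Switch $e_2$ and $e_3$ so as to join the side containing $e_1$ to the side containing $e_4$. By (8), both $p$ and $q$ are nonconstant over the plain edges of the resulting tree, which is impossible.

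The transposed rule also satisfies Assumptions 1 and 2, and transposition exchanges (R) and (C). We may therefore assume that $p$ is constant over the plain edges of every tree, and prove (R). Whenever a tree has a plain edge, we scale $p$ to be one there.

**Step 3: normalization on the universal cover.** Call a type *deep* if it occurs on an edge $(a,b)$ of a tree that has a plain edge within each side of $\{a,b\}$. For each deep type and its reverse, fix one such reference tree with that edge marked. Put

$$\psi(v_a,v_b)=p_a,\qquad \psi(v_b,v_a)=p_b .$$

By (8) this is consistent when $v_a=v_b$.

Let $\mathcal G$ be any network. Since $\tilde{\mathcal G}$ is a tree, it carries a positive function $\tilde p$, unique up to scale, with $\tilde p_b/\tilde p_a=\theta(v_a,v_b)$ on every edge. We claim that it can be scaled so that

$$\tilde p_a=\psi(v_a,v_b)\quad\text{on every edge }(a,b)\text{ of deep type}. \tag{11}$$

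The two orientations of one edge impose the same condition. Consider two distinct edges $\{a,\bar a\}$ and $\{b,\bar b\}$ of deep types, named so that the path from $\bar a$ to $\bar b$ contains both.

Take the finite subtree of nodes within distance $r$ of this path. The views on the path are unchanged. Switch each of the two edges with the marked edge in a copy of its reference tree, and keep the component containing $a$ and $b$.

The result is a tree whose two outer parts are sides of the reference trees. Each of these parts contains a plain edge. By Step 2 and (8), the normalized $p$ agrees on each outer part with that of the reference tree. Hence

$$p_a=\psi(v_a,v_{\bar a}),\qquad p_b=\psi(v_b,v_{\bar b}).$$

Applying (8) along the path from $a$ to $b$ gives $p_b/p_a=\tilde p_b/\tilde p_a$. So the two edges impose the same scale, and (11) follows.

**Step 4: locality.** The middle edge of any path with $2r+1$ edges in $\tilde{\mathcal G}$ has a deep type. Indeed, truncate each side at distance $r$ from its endpoint. On each side, attach a long path labeled $\ell_0$ to a node at that distance. The type is unchanged, and each side now contains a plain edge.

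Suppose first that $\tilde{\mathcal G}$ contains a path with $2r+1$ edges, with middle edge $\{a,b\}$. Normalize $\tilde p$ by (11). Let $i$ be any node, say on the side of $a$. Then some edge of deep type has both ends within distance $r+1$ of $i$. If $i$ is within distance $r$ of $a$, take $\{a,b\}$. Otherwise take the $(r+1)$-th edge of the path that runs from $i$ through $a$ and $b$ to the end of the given path.

By Lemma 2, $v_i^{2r+1}$ determines the tree within distance $r+1$ of $i$, together with the views of depth $r$ of its nodes. It therefore determines $\tilde p_i$, through (11) and the ratios $\theta$, by a formula independent of $\mathcal G$. Define $\varphi(v_i^{2r+1})=\tilde p_i$. Then $\phi_j/\phi_i=\theta(v_i,v_j)$ on every edge of $\mathcal G$, and (9) gives $W\phi=\phi$.

In the remaining case, $\mathcal G$ is a tree of diameter at most $2r$. The view of depth $2r+1$ of any node then determines the whole rooted tree, and occurs in no other network. Define $\varphi$ on these views by the Perron vector with $\mathbf 1^\top p=1$. This proves (R). ∎

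## Appendix D. Proof of Theorem 2

Put $c=\delta^{-(4r+8)}$. All new nodes below receive unused identifiers. For neighbors $i,j$, the eigenvector equations give

$$\delta\le p_i/p_j\le\delta^{-1},\qquad \delta\le q_i/q_j\le\delta^{-1}. \tag{12}$$

**Step 1: local changes.** Let a network $\mathcal G'$ arise from $\mathcal G$ by one of two operations:

- changing the identifier of one node;
- subdividing one edge by a new node, and attaching any new graph to that node only.

We claim that, over the nodes of $\mathcal G$,

$$\operatorname{osc}\big((p'_i/p_i)_i\big)\le c,\qquad \operatorname{osc}\big((q'_i/q_i)_i\big)\le c. \tag{13}$$

Let $S$ be the set of nodes of $\mathcal G$ within distance $r+1$ of the renamed node, or of an end of the subdivided edge. For $i\notin S$, row $i$ and column $i$ of $W$ are unchanged. So $h_i:=p'_i/p_i$ satisfies

$$h_i=\sum_j\frac{w_{ij}p_j}{p_i}\,h_j\qquad(i\notin S).$$

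This is a convex combination with a positive coefficient on every neighbor. By connectivity, $h$ attains its maximum and minimum on $S$. Any two nodes of $S$ are within distance $2r+4$ in both networks, so (12) gives the first bound. The second follows from the columns in the same way.

**Step 2: comparing two nodes.** Fix distinct nodes $i,i'$ of $\mathcal G$. Subdivide an edge at $i$ by a node $u_0$, and attach to $u_0$ a path $u_1,\dots,u_{2r+2}$. Then do the same at $i'$, with nodes $u_0',\dots,u'_{2r+2}$. We use three networks:

- $\mathcal G^o$, the network just constructed;
- $\mathcal G^c$, obtained from it by adding the edge $\{u_{2r+2},u'_{2r+2}\}$;
- $\Pi$, the path $u_1,\dots,u_{2r+2},u'_{2r+2},\dots,u_1'$ on its own.

Put $a=u_{r+1}$, $b=u_{r+2}$, $a'=u'_{r+1}$ and $b'=u'_{r+2}$. Let $B$ be the set of nodes of $\Pi$ from $b$ to $b'$, and let $A$ be the set of all other nodes of $\mathcal G^c$. By Assumption 3, the rows of $W^c$ indexed by $A\cup\{b,b'\}$ are those of $\mathcal G^o$. The rows indexed by $B\cup\{a,a'\}$ are those of $\Pi$.

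Consider also the path $u_1,\dots,u_{2r+2}$ as a network. Its rows on the side of $a$ are those of $\Pi$, and its rows on the side of $b$ are those of $\mathcal G^o$. Lemma A.2 therefore gives

$$\frac{p^o_b}{p^o_a}=\frac{p^\Pi_b}{p^\Pi_a}=:\theta,\qquad \frac{q^o_b}{q^o_a}=\frac{q^\Pi_b}{q^\Pi_a}=\theta\,\frac{w_{ab}}{w_{ba}}. \tag{14}$$

The ratios across $\{a',b'\}$ agree for the same reason. So we can scale $p^\Pi,q^\Pi$ to equal $p^o,q^o$ at both $a'$ and $b'$.

Let $\xi$ equal $p^o$ on $A$ and $p^\Pi$ on $B$. Define $\zeta$ likewise from $q^o$ and $q^\Pi$. Put

$$M=W^c+\big(w_{ab}\mathbf e_a-\theta^{-1}w_{ba}\mathbf e_b\big)\big(\theta\mathbf e_a-\mathbf e_b\big)^\top .$$

Thus $M$ arises from $W^c$ by deleting the two weights of $\{a,b\}$ and adding $\theta w_{ab}$ and $\theta^{-1}w_{ba}$ to the diagonal at $a$ and $b$. It is nonnegative. It is irreducible because $\{a,b\}$ lies on a cycle of $\mathcal G^c$.

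We have $M\xi=\xi$ and $\zeta^\top M=\zeta^\top$. At $a$ and $b$ this follows from (14). At every other node it is an eigenvector equation of $\mathcal G^o$ or $\Pi$.

Since $\rho(W^c)=1$, Lemma 3 gives $\xi_b=\theta\xi_a$ or $w_{ba}\zeta_b=\theta w_{ab}\zeta_a$. By (14), this means

$$p^\Pi_b=p^o_b\quad\text{or}\quad q^\Pi_b=q^o_b .$$

In the first case,

$$\frac{p^o_i}{p^o_{i'}}=\frac{p^o_i}{p^o_b}\cdot\frac{p^\Pi_b}{p^\Pi_{b'}}\cdot\frac{p^o_{b'}}{p^o_{i'}} .$$

The three factors compare nodes at distances $r+3$, $2r+1$ and $r+3$. By (12), the product lies in $[c^{-1},c]$. Applying (13) twice gives $p_i/p_{i'}\in[c^{-3},c^3]$ in $\mathcal G$. The second case gives the same bound for $q_i/q_{i'}$.

Now apply Lemma A.3 to the points $(\log p_i,\log q_i)$ with $\gamma=3\log c$. It yields $\min\{\operatorname{osc}(p),\operatorname{osc}(q)\}\le c^9$, which is (5).

**Step 3: one alternative serves all networks.** Suppose that both oscillations are unbounded. Choose $\mathcal G_1$, with $N_1$ nodes, such that $\operatorname{osc}(p)>c^{10}$. Then choose $\mathcal G_2$ with $\operatorname{osc}(q)>c^{N_1+10}$.

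Rename at most $N_1$ nodes of $\mathcal G_2$ to make the two sets of identifiers disjoint. By (13), $\mathcal G_2$ still has $\operatorname{osc}(q)>c^{10}$. Subdivide one edge in each network and join the two new nodes. By (13) again, both oscillations exceed $c^9$ on the resulting network. This contradicts (5). ∎
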